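# Source Conditions on the Pre-activation: Early Stopped Untrained Networks Can Outperform Every Linear Regularization Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing optimal rates for early stopped convolutional generators come from comparing a very wide network with its linearization, so they are rates of a linear method. We show that the nonlinearity can give much more. Consider a one-channel generator $\sigma(Uc)$, fitted by gradient descent and stopped by the discrepancy principle. It attains the classical rate $\epsilon^{\nu/(\nu+1)}$ when only the *pre-activation* of the solution satisfies a source condition and has a nondegenerate zero set. The solution itself may have creases along an unknown hypersurface.

We prove this for the leaky ReLU with a Sobolev or Gaussian filter and, up to a subpolynomial factor, for the ReLU with a Gaussian filter. The filter must smooth sufficiently more than the forward operator $A$. Moreover, $A^*A$ must be close to the identity at low frequencies; this holds for narrow blurs and can otherwise be arranged by a noise-independent weighting of the misfit. The initial guess need not be close to the solution, but for the ReLU it must improve on the zero image.

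For narrow Gaussian blurs we obtain a Hölder rate with the minimax exponent, whereas no linear method does better than $(\log\frac1\epsilon)^{-3/4}$. The two-layer ReLU generator of any width $k\ge2$ attains the same rate with probability at least $\max(\frac12,1-e^{-k/24})$, if its random initialization and first step are sufficiently small.

## 1. Introduction

Let $X=L^2(\mathbb T^d)$, where $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure, and let $Y$ be a real Hilbert space. Given a linear operator $A:X\to Y$ with $\|A\|\le1$, we wish to recover an image $x^\dagger$ from data $y^\epsilon$ with
$$\|y^\epsilon-Ax^\dagger\|\le\epsilon .$$
Linear regularization methods achieve the error $O(\epsilon^{\nu/(\nu+1)})$ if $x^\dagger$ lies in the range of $(A^*A)^{\nu/2}$ [6]. This source condition is demanding. A single crease in the image limits $\nu$ when $A$ is finitely smoothing, and excludes every $\nu>0$ when $A$ is a Gaussian blur.

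The deep image prior [18] represents the unknown by an untrained convolutional network and fits its weights to the one available measurement. The standard model for its analysis is the two-layer generator of [9], which in function space reads
$$G(\mathbf c)=\sum_{l=1}^kv_l\,\sigma(Uc_l),\qquad \mathbf c=(c_1,\dots,c_k)\in X^k .$$
Here $U$ is a fixed convolution and $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$. Thus $\sigma$ is the ReLU for $\alpha=0$ and a leaky ReLU otherwise. For $k=1$ we take $v_1=1$. For $k\ge2$ we take $v_l=k^{-1/2}$ if $l\le k/2$ and $v_l=-k^{-1/2}$ otherwise.

With the convention $\sigma'(0)=\alpha$, gradient descent on $\frac12\|AG(\mathbf c)-y^\epsilon\|^2$ is the iteration
$$c_{l,\tau+1}=c_{l,\tau}-\eta\,v_l\,U\big[\sigma'(Uc_{l,\tau})A^*r_\tau\big],\qquad r_\tau=AG(\mathbf c_\tau)-y^\epsilon .\tag{1.1}$$
We stop it by the discrepancy principle with a parameter $L>1$:
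$$\tau_{\rm dp}=\min\{\tau\ge0:\|r_\tau\|\le L\epsilon\}.\tag{1.2}$$

Building on Heckel and Soltanolkotabi [9, 10], Jahn and Jin [12] proved that the discrete version of (1.1)–(1.2) is order optimal under the classical source condition. They assume polynomially decaying spectra, a common eigenbasis for $A^*A$ and the tangent kernel, and a width that is a high power of $1/\epsilon$. Their network stays within $O(\epsilon)$ of a preconditioned Landweber iteration, and they single out an analysis without such widths as the main open challenge. Behind it lies a question that linearization cannot address: does the network ever reconstruct better than a linear method?

In this work we give an affirmative answer. The source condition can be moved from $x^\dagger=\sigma(u^\dagger)$ to the pre-activation $u^\dagger$ (Theorem 2.1), and gradient descent then locates the creases by itself. For a blur $A=e^{\ell\Delta}$ with small fixed $\ell$ and the filter $U=e^{s\Delta}$, the error is $\epsilon^{s/(s+\ell)-o(1)}$. On the same images, all linear methods have a logarithmic rate, including the linearized network with any stopping rule (Theorem 2.5). The analysis uses neither over-parameterization nor a common eigenbasis.

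Several earlier results are related. The guarantees of Buskulic, Fadili and Quéau [1, 2] use over-parameterization and involve a smallest singular value of $A$. Zhu, Wang and Zhang [21] regularize by minimizing over networks that grow as $\epsilon\to0$. Closest to our image model is the work of Najaf and Ongie [15]. They show that a rectified trigonometric polynomial is the unique minimizer of a weight decay problem with exact low-pass data, but they do not analyze the optimization dynamics. The condition $x^\dagger=(A^*w)_+$ is Neubauer's projected source condition, under which Tikhonov regularization with an explicit positivity constraint has the rate $\sqrt\epsilon$ [16]. In regression, empirical risk minimizers over networks beat linear estimators on nonsmooth functions [11]. We are not aware of an earlier result in which early stopped gradient descent on an untrained network turns the logarithmic rate of linear methods into a Hölder rate.

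The proof borrows from two sources. For $A=I$ and $k=1$, the problem is that of learning a single neuron. Its one-point convexity is known from [7, 20]. Vardi, Yehudai and Shamir [19] showed that a loss below that of the zero function forces the active sets to overlap, and deduced a separation from random feature models. From iterative regularization we take the monotonicity argument of Hanke, Neubauer and Scherzer [8] (see [4] for a nonsmooth version), and the idea that Hölder stability can absorb the linearization error [5]. We join the two by a nonlocal stability estimate, which rests on the monotonicity of $\sigma$ and on unique continuation.

Section 2 states the results, and Section 3 collects the basic estimates. The main theorem is proved in Section 4, the results for several channels in Section 5, and the lower bounds in Section 6.

## 2. Main results and discussions

We consider two filters, each with a threshold $\nu_*$:

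- the *Gaussian filter* $U=e^{s\Delta}$ with $s>0$, for which $\nu_*=2$;
- the *Sobolev filter* $U=(I-\Delta)^{-a/2}$ with $a>3d/2$, for which $\nu_*=4a/(2a-3d)$.

The solutions are taken from the class
$$\mathcal K_{\rho,K}=\Big\{\sigma(u^\dagger):\ u^\dagger=Uc^\dagger,\ \|c^\dagger\|\le\rho,\ \big|\{|u^\dagger|\le t\}\big|\le Kt\ \text{ for all }t>0\Big\}.$$
The last condition holds for some $K$ whenever $0$ is a regular value of $u^\dagger$. It does not restrict the topology of the zero set, along which $\sigma(u^\dagger)$ has a crease.

We use two conditions on the forward operator, each required for all $x$ for which the right-hand side is finite:
$$\|U^{1/\nu}x\|\le M\|Ax\|,\tag{2.1}$$
$$\|x-A^*Ax\|\le\delta\|x\|_{H^1}.\tag{2.2}$$
The model case of (2.1) is $U=(A^*A)^{\nu/2}$, where $u^\dagger=Uc^\dagger$ is exactly the Hölder source condition. For the Sobolev filter, put $b=a/\nu$. Then (2.1) reads $\|x\|_{H^{-b}}\le M\|Ax\|$, and $\nu>\nu_*$ means $a>2b+3d/2$.

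Condition (2.2) concerns low frequencies and does not limit the degree of ill-posedness. The blur $e^{\ell\Delta}$ satisfies it with $\delta=\sqrt{2\ell}$, because $1-e^{-2\ell|\xi|^2}\le\sqrt{2\ell}\,|\xi|$.

**Theorem 2.1.** *Let $k=1$. Suppose that $\alpha>0$, or that $\alpha=0$ and the filter is Gaussian. Fix $\nu>\nu_*$, positive numbers $M,\rho,K,R,\beta$, a number $L>1$, and $0<\eta_-\le\eta_+\le1$ with $\eta_+<2-2/L$. There are $\delta_0,\epsilon_0,C>0$, depending only on these parameters and on $d,\alpha,U$, with the following property.*

*Let $A$ satisfy (2.1), and (2.2) with $\delta\le\delta_0$. Let $x^\dagger=\sigma(Uc^\dagger)\in\mathcal K_{\rho,K}$, $0<\epsilon\le\epsilon_0$ and $\eta\in[\eta_-,\eta_+]$. Let the initial weight satisfy*
$$\|c_0-c^\dagger\|\le R\qquad\text{and, if }\alpha=0,\qquad\|G(c_0)-x^\dagger\|^2\le\|x^\dagger\|^2-2\beta .\tag{2.3}$$
*Then $\tau_{\rm dp}\le C\epsilon^{-2}$, and*
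$$\|G(c_{\tau_{\rm dp}})-x^\dagger\|\le
\begin{cases}C\,\epsilon^{\frac\nu{\nu+1}},&\alpha>0,\\[2pt] C\,\epsilon^{\frac{\nu}{\nu+1}}\,e^{C\sqrt{\log(1/\epsilon)}},&\alpha=0.\end{cases}\tag{2.4}$$

The radius $R$ is arbitrary, and $\delta_0$ does not depend on $\epsilon$. Hence one network with one initialization serves all small noise levels. The second condition in (2.3) says that $G(c_0)$ is better than the zero image. Some such condition is needed, since a ReLU channel with $Uc_0\le0$ never moves. If $\int x^\dagger\ge\beta_0>0$, the constant $c_0=\beta_0$ satisfies it with $2\beta=\beta_0^2$.

Condition (2.2) can be removed by passing to an equivalent norm on $Y$.

**Corollary 2.2.** *In the setting of Theorem 2.1, let $A$ satisfy only (2.1). There is $\lambda\in(0,1]$, depending only on the fixed parameters, with the following property. Put $W=(AA^*+\lambda I)^{-1/2}$, and run (1.1)–(1.2) with $(WA,Wy^\epsilon,\lambda^{-1/2}\epsilon)$ in place of $(A,y^\epsilon,\epsilon)$. Then the conclusions of Theorem 2.1 hold, with different $\epsilon_0$ and $C$.*

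For example, this covers the normalized Radon transform on a square, for which $b=1/2$.

The next result treats the randomly initialized two-layer ReLU generator, with an unweighted misfit.

**Theorem 2.3.** *Let $\alpha=0$ and $U=e^{s\Delta}$, and fix $L>4/3$ and $\rho,K,\beta_0>0$. There is $\ell_0>0$ such that, for each $A=e^{\ell\Delta}$ with $0<\ell\le\ell_0$, there are $\epsilon_1,C>0$ and step sizes $\eta_0(\epsilon)>0$ with the following property.*

*Let $k\ge2$, $0<\epsilon\le\epsilon_1$, and $x^\dagger\in\mathcal K_{\rho,K}$ with $\int x^\dagger\ge\beta_0$. Let $Z_1,\dots,Z_k$ be i.i.d. nonzero centered Gaussian vectors in $X$. Start (1.1) at $c_{l,0}=\omega Z_l$, with step size $\eta_0(\epsilon)$ in the first step and $1$ afterwards. Then, with probability at least $\max(\frac12,1-e^{-k/24})$, for all sufficiently small $\omega>0$ we have $\tau_{\rm dp}\le C\epsilon^{-2}$ and*
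$$\|G(\mathbf c_{\tau_{\rm dp}})-x^\dagger\|\le C\,\epsilon^{\frac s{s+\ell}}\,e^{C\sqrt{\log(1/\epsilon)}} .$$
*For $k\in\{2,3\}$ the same holds with probability at least $\frac12$ when all step sizes equal $1$. The threshold for $\omega$ is then independent of $\epsilon$.*

For the ReLU with polynomially decaying spectra we have a local result. It needs no condition like (2.2), and it allows sign-changing images with several intersecting creases.

**Theorem 2.4.** *Let $\alpha=0$ and $k\ge1$, let $U$ be the Sobolev filter, and let $A$ satisfy (2.1) with $\nu>\nu_*$. Let $0<\eta<2-2/L$ and $x^\dagger=G(\mathbf c^\dagger)$. Suppose that, at each point, the gradients of those functions $Uc_l^\dagger$ that vanish there are linearly independent. Then there are $R,C>0$ such that, for $\|\mathbf c_0-\mathbf c^\dagger\|\le R$ and all $\epsilon>0$,*
$$\tau_{\rm dp}\le C\epsilon^{-2}\qquad\text{and}\qquad\|G(\mathbf c_{\tau_{\rm dp}})-x^\dagger\|\le C\epsilon^{\frac\nu{\nu+1}} .$$

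Finally, we compare with other methods. Put
$$E_{\rm lin}(\epsilon)=\begin{cases}(\log\frac1\epsilon)^{-3/4}&\text{for the Gaussian filter},\\ \epsilon^{\frac3{3+2b}}&\text{for the Sobolev filter}.\end{cases}$$
The worst-case error of a method on a set is the supremum of its error over all images in the set and all data of noise level at most $\epsilon$.

**Theorem 2.5.** *Suppose that $\|Ax\|\le M'\|U^{1/\nu}x\|$ for all $x$. Let $x^\dagger=\sigma(u^\dagger)$, where $u^\dagger\in C^2$ changes sign and has $0$ as a regular value. The following hold for all small $\epsilon$, with implied constants independent of $\epsilon$ and of the method.*

1. *Every bounded linear map $\mathcal R:Y\to X$ has worst-case error $\gtrsim E_{\rm lin}(\epsilon)$ on the set of translates of $x^\dagger$.*
2. *If $A$ is a convolution, there are data $y^\epsilon$ for $x^\dagger$ such that $\|Fy^\epsilon-x^\dagger\|\gtrsim E_{\rm lin}(\epsilon)$ for all Fourier multipliers $F$ simultaneously.*
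3. *If $K\ge4/\rho$, every map $Y\to X$ has worst-case error $\gtrsim\epsilon^{\nu/(\nu+1)}$ on $\mathcal K_{\rho,K}$ for the Sobolev filter, and $\gtrsim\epsilon^{\nu/(\nu+1)}e^{-C\sqrt{\log(1/\epsilon)}}$ for the Gaussian filter.*

Thus, when $\|Ax\|\asymp\|U^{1/\nu}x\|$, the exponent in (2.4) is minimax optimal. With the Sobolev filter, the network has the exponent $a/(a+b)$, which tends to one as $a$ grows, while linear methods cannot exceed $3/(3+2b)$.

Part 2 applies to the linearized network. In the wide regime of [9, 12] the outputs follow the iteration
$$\tilde x_{\tau+1}=\tilde x_\tau-\eta\,\Sigma A^*(A\tilde x_\tau-y^\epsilon),$$
where $\Sigma$ is a positive semidefinite convolution with $\eta\|\Sigma\|\le1$. If $A$ is a convolution, $\tilde x_\tau$ is a Fourier multiplier applied to $y^\epsilon$, plus a term of norm at most $\|\tilde x_0\|$. For $\|\tilde x_0\|=O(\epsilon)$, as in [12], no choice of filter or stopping index improves on $E_{\rm lin}(\epsilon)$.

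The proof of Theorem 2.1 has three ingredients.

- First, the residual controls the error of the pre-activation on the whole torus, including the region where the ReLU is inactive (Lemmas 3.1 and 3.2).
- Second, near the solution the linearization error is confined to a thin layer around the creases. It is therefore small compared with the residual (Lemma 3.3).
- Third, away from the solution the iteration is a small perturbation of that for $A=I$. This iteration approaches $c^\dagger$ and keeps the channel active (Lemma 3.5 and Section 4).

## 3. Preliminary estimates

Except in Lemma 3.4, we work in the setting of Theorem 2.1, and $C$ denotes constants depending only on its fixed parameters. We call $c\in X$ *admissible* if
$$\|c-c^\dagger\|\le R\qquad\text{and, if }\alpha=0,\qquad\|G(c)-x^\dagger\|^2\le\|x^\dagger\|^2-\beta .$$
For a weight $c$ we write
$$u=Uc,\qquad h=u-u^\dagger,\qquad e=\sigma(u)-\sigma(u^\dagger),\qquad D=\sigma'(u).$$
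Since $\|U\|=1$, admissible weights satisfy $\|h\|\le R$. The difference quotients of $\sigma$ lie in $[\alpha,1]$, so pointwise
$$|e|\le|h|,\qquad (De)^2\le Deh\le eh,\qquad Deh\ge\alpha^2h^2.\tag{3.1}$$
Moreover, $\sigma(t)=\sigma'(t)t$ gives $Dh-e=(\sigma'(u^\dagger)-D)u^\dagger$. If this is nonzero, then $0$ lies between $u$ and $u^\dagger$. Hence
$$|Dh-e|\le|h|\,\mathbf 1_{\{|u^\dagger|\le|h|\}}.\tag{3.2}$$

### 3.1. Stability of the pre-activation

We use the spectral inequality for sums of Laplace eigenfunctions [13]. On the torus it states that for each $\varrho>0$ there is $C_\varrho$ with
$$\|f\|\le C_\varrho\, e^{C_\varrho N}\|f\|_{L^2(B)}\tag{3.3}$$
for all balls $B$ of radius $\varrho$ and all trigonometric polynomials $f$ with frequencies $|\xi|\le N$.

**Lemma 3.1.** *For $0<t\le R$, put $\psi(t)=\alpha^{-2}$ if $\alpha>0$, and $\psi(t)=C_1\exp\big(C_1\sqrt{\log(R/t)}\big)$ if $\alpha=0$. If $C_1$ is large enough, every admissible $c\ne c^\dagger$ satisfies*
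$$\langle De,h\rangle\ge\frac{\|h\|^2}{\psi(\|h\|)} .$$

*Proof.* For $\alpha>0$ this follows from (3.1). Let $\alpha=0$. Expanding the square in the admissibility condition gives
$$\langle u_+,u^\dagger_+\rangle\ge\beta/2.\tag{3.4}$$
So at some point both $u$ and $u^\dagger$ are positive, with product at least $\beta/2$. Both functions are bounded in $C^1$ by a constant. They are therefore both positive on a ball $B$ whose radius $\varrho$ depends only on the fixed parameters. We have $Deh=h^2$ on $B$ and $Deh\ge0$ elsewhere, so that $\langle De,h\rangle\ge\|h\|_{L^2(B)}^2$.

The part of $h=U(c-c^\dagger)$ with frequencies $|\xi|>N$ has norm at most $Re^{-sN^2}$. Applying (3.3) to the remaining part yields
$$\|h\|\le C_\varrho e^{C_\varrho N}\|h\|_{L^2(B)}+\big(1+C_\varrho e^{C_\varrho N}\big)Re^{-sN^2}.$$
Take $N=C\big(1+\sqrt{\log(R/\|h\|)}\big)$ with $C$ large. Then the last term is at most $\|h\|/2$, and the claim follows. $\square$

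**Lemma 3.2.** *Let (2.1) hold for some $\nu\ge1$ and $M$. Every admissible $c\neq c^\dagger$ satisfies*
$$\|h\|^{1+1/\nu}\le MR^{1/\nu}\,\psi(\|h\|)\,\|Ae\|.\tag{3.5}$$
*In particular, if $\|Ae\|\le(L+2)\epsilon$ with $\epsilon\le1$, then $\|e\|$ obeys the bound in (2.4).*

*Proof.* By (3.1), (2.1) and the moment inequality $\|U^\theta w\|\le\|Uw\|^\theta\|w\|^{1-\theta}$ for $0\le\theta\le1$,
$$\langle De,h\rangle\le\langle e,h\rangle=\big\langle U^{1/\nu}e,\,U^{1-1/\nu}(c-c^\dagger)\big\rangle\le M\|Ae\|\,\|h\|^{1-1/\nu}R^{1/\nu}.$$
Together with Lemma 3.1 this gives (3.5). For the last assertion, either $\|h\|\le\epsilon$, or $\psi(\|h\|)\le\psi(\epsilon)$ and (3.5) applies. In both cases we conclude from $\|e\|\le\|h\|$. $\square$

### 3.2. A cone condition

**Lemma 3.3.** *Let (2.1) hold with $\nu>\nu_*$. For every $\gamma>0$ there is $t\in(0,R]$, depending only on $\gamma$ and the fixed parameters, such that all admissible $c$ with $\|h\|\le t$ satisfy*
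$$\|A(Dh-e)\|\le\gamma\|Ae\| .$$

*Proof.* By (3.2) and the definition of $\mathcal K_{\rho,K}$, we have $\|Dh-e\|^2\le K\|h\|_\infty^3$. Since $\|h\|_{H^a}\le C$, Agmon's inequality gives $\|h\|_\infty\le C\|h\|^{1-d/(2a)}$. For the Gaussian filter this holds for every $a>d/2$. With (3.5) we obtain, for $h\ne0$,
$$\frac{\|A(Dh-e)\|}{\|Ae\|}\le C\,\psi(\|h\|)\,\|h\|^{\frac12-\frac{3d}{4a}-\frac1\nu}.$$
The exponent is positive because $\nu>\nu_*$, where we choose $a$ large for the Gaussian filter. As $\psi(t)$ grows more slowly than every power of $1/t$, the right-hand side tends to zero with $\|h\|$. $\square$

Lemma 3.3 asks only that $\|U(c-c^\dagger)\|$ be small. The distance $\|c-c^\dagger\|$ may be large.

### 3.3. One step of gradient descent

The next lemma is the argument of [8]. Let
$$\mathcal J(\mathbf c)\mathbf w=\sum_lv_l\,\sigma'(Uc_l)\,Uw_l .$$
Then $\|\mathcal J(\mathbf c)\|\le1$, and (1.1) reads $\mathbf c^+=\mathbf c-\eta\mathcal J(\mathbf c)^*A^*r$.

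**Lemma 3.4.** *Let $k\ge1$, $x^\dagger=G(\mathbf c^\dagger)$, $e=G(\mathbf c)-x^\dagger$, and $0<4\gamma\le1-1/L-\eta/2$. If $\|r\|>L\epsilon$ and*
$$\big\|A\big(\mathcal J(\mathbf c)(\mathbf c-\mathbf c^\dagger)-e\big)\big\|\le\gamma\|Ae\|,$$
*then $\|\mathbf c^+-\mathbf c^\dagger\|^2\le\|\mathbf c-\mathbf c^\dagger\|^2-4\eta\gamma L^2\epsilon^2$.*

*Proof.* We have $\|Ae-r\|\le\epsilon\le\|r\|/L$, and hence $\|Ae\|\le2\|r\|$. Therefore
$$\langle r,A\mathcal J(\mathbf c)(\mathbf c-\mathbf c^\dagger)\rangle\ge(1-1/L-2\gamma)\|r\|^2.$$
The squared distance to $\mathbf c^\dagger$ thus changes by at most
$$-2\eta(1-1/L-2\gamma)\|r\|^2+\eta^2\|r\|^2\le-4\eta\gamma\|r\|^2.\qquad\square$$

The last lemma will keep a ReLU channel active.

**Lemma 3.5.** *Let $\alpha=0$, $0<\eta\le1$, $\zeta\in X$, and $c^+=c-\eta UD(e+\zeta)$. Here $D$ may be given arbitrary values in $[0,1]$ on $\{u=0\}$. Then*
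$$\|G(c^+)-x^\dagger\|^2\le\|e\|^2-\eta\|UDe\|^2+\eta\|\zeta\|^2 .$$

*Proof.* For any increment $w$ we have pointwise
$$(u+w)_+^2\le u_+^2+2Du_+w+w^2,\qquad (u+w)_+\ge u_++Dw.$$
Since $x^\dagger\ge0$, it follows that $((u+w)_+-x^\dagger)^2\le e^2+2Dew+w^2$. Take $w=-\eta U(f+g)$ with $f=UDe$ and $g=UD\zeta$, and integrate. We get
$$\|G(c^+)-x^\dagger\|^2-\|e\|^2\le-2\eta\langle f,f+g\rangle+\eta\|f+g\|^2=\eta\big(\|g\|^2-\|f\|^2\big),$$
and $\|g\|\le\|\zeta\|$. $\square$

## 4. The proof of Theorem 2.1

**Step 1: Choice of the constants.** Put $\gamma=\frac14(1-1/L-\eta_+/2)>0$. Take $t$ from Lemma 3.3, reduced so that $t^2\le\beta/2$, and set
$$\mu=\frac{t^2}{\psi(t)},\qquad\zeta_0=\min\Big(R,\ \frac\mu{10R},\ \sqrt{\beta/2}\Big).$$
Since $\|\sigma(u)\|_{H^1}\le\|u\|_{H^1}$, there is $C_2$ with $\|e\|_{H^1}\le C_2$ whenever $\|c\|\le R+\rho$. Choose $\delta_0$ and $\epsilon_0\le1$ such that
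$$C_2\delta_0+\epsilon_0\le\zeta_0,\qquad 4\gamma L^2\epsilon_0^2\le\mu/2.$$
By (2.2), every weight with $\|c\|\le R+\rho$ then satisfies
$$A^*r=e+\zeta\qquad\text{with}\qquad\|\zeta\|\le\zeta_0 .\tag{4.1}$$

Let $c$ be admissible with $\|r\|>L\epsilon$. We claim that the next iterate $c^+$ is admissible and that
$$\|c^+-c^\dagger\|^2\le\|c-c^\dagger\|^2-4\eta\gamma L^2\epsilon^2.\tag{4.2}$$

**Step 2: The distance decreases.** If $\|h\|\le t$, then (4.2) follows from Lemmas 3.3 and 3.4.

If $\|h\|>t$, then $\langle De,h\rangle\ge\mu$ by Lemma 3.1, because $\psi$ is nonincreasing. We use (4.1), $\eta\le1$, $\|De\|^2\le\langle De,h\rangle$ and $\|De\|\le\|h\|\le R$ to get
$$\begin{aligned}\|c^+-c^\dagger\|^2-\|c-c^\dagger\|^2&=-2\eta\langle D(e+\zeta),h\rangle+\eta^2\|UD(e+\zeta)\|^2\\&\le-2\eta\langle De,h\rangle+2\eta R\zeta_0+\eta(\|De\|+\zeta_0)^2\\&\le-\eta\langle De,h\rangle+5\eta R\zeta_0\ \le\ -\eta\mu/2 .\end{aligned}$$
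This implies (4.2) by the choice of $\epsilon_0$.

**Step 3: The next iterate is admissible.** By (4.2), only the second condition for $\alpha=0$ remains. If $\|h\|>t$, then
$$\mu\le\langle De,h\rangle=\langle UDe,c-c^\dagger\rangle\le R\|UDe\| .$$
Thus $\|UDe\|\ge\zeta_0$, and Lemma 3.5 gives $\|G(c^+)-x^\dagger\|\le\|e\|$. If $\|h\|\le t$, the same lemma gives
$$\|G(c^+)-x^\dagger\|^2\le t^2+\zeta_0^2\le\beta\le\|x^\dagger\|^2-\beta ,$$
since (2.3) implies $\|x^\dagger\|^2\ge2\beta$. The claim is proved.

**Step 4: The stopped iterate.** By induction, $c_\tau$ is admissible for all $\tau\le\tau_{\rm dp}$. Summing (4.2) yields
$$\tau_{\rm dp}\le\frac{R^2}{4\eta_-\gamma L^2\epsilon^2}.$$
At the stopping index $\|Ae\|\le(L+1)\epsilon$, and Lemma 3.2 gives (2.4). $\square$

*Proof of Corollary 2.2.* We have $\|WA\|\le1$, $\|W\|\le\lambda^{-1/2}$ and $\|WAx\|\ge\|Ax\|/\sqrt2$. So the weighted data have noise level at most $\lambda^{-1/2}\epsilon$, and $WA$ satisfies (2.1) with the constant $\sqrt2M$ for every $\lambda\in(0,1]$. Let $\delta_0$ be the threshold for this constant.

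The operator $B=I-(WA)^*WA=\lambda(A^*A+\lambda I)^{-1}$ satisfies $0\le B\le I$. By (2.1) it also satisfies $B\le\lambda(M^{-2}U^{2/\nu}+\lambda I)^{-1}$. Writing $\widehat U(|\xi|)$ for the symbol of $U$, we obtain
$$\|Bx\|^2\le\langle Bx,x\rangle\le\sup_{\xi\in\mathbb Z^d}\frac{\lambda}{\big(M^{-2}\widehat U(|\xi|)^{2/\nu}+\lambda\big)(1+|\xi|^2)}\ \|x\|_{H^1}^2 .$$
The supremum tends to zero with $\lambda$. Fix $\lambda$ so that it is at most $\delta_0^2$, and apply Theorem 2.1. $\square$

## 5. Generators with several channels

### 5.1. The proof of Theorem 2.3

We show that the first step switches off the channels with $v_l<0$, and that the remaining ones move together. Such condensation is a familiar effect of small initialization [14], in contrast to the lazy regime [3].

Fix $L'\in(4/3,L)$. We use Theorem 2.1 with $L'$ in place of $L$ and with
$$\nu=3,\quad M=1,\quad R=2\rho+1,\quad\beta=\beta_0^2/256,\quad[\eta_-,\eta_+]=[\tfrac1{12},\tfrac12].$$
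Set $\ell_0=\min(s/3,\delta_0^2/2)$. For $\ell\le\ell_0$, the blur $A$ satisfies (2.1) and (2.2) with these parameters. It also satisfies (2.1) with $\nu=s/\ell$ and $M=1$.

**Step 1: The first iteration.** Let $D_l=\mathbf 1_{\{UZ_l>0\}}$, and let $k'$ count the indices with $v_l>0$ and $D_l\ne0$. By symmetry, $\mathbb P(D_l\ne0)\ge\frac12$. Since $\lfloor k/2\rfloor\ge k/3$, comparison with a symmetric binomial variable and Hoeffding's inequality give
$$\mathbb P(k'\ge k/12)\ge\max\big(\tfrac12,\,1-e^{-k/24}\big).$$
We work on this event and put $\eta=k'/k\in[\frac1{12},\frac12]$.

The heat kernel on $\mathbb T^d$ is bounded above and away from zero. As $x^\dagger\ge0$ and $\int x^\dagger\ge\beta_0$, there is $\epsilon_1\le\epsilon_0$ such that $A^*y^\epsilon$ has a positive lower bound, uniformly for $\epsilon\le\epsilon_1$. As $\omega\to0$,
$$Uc_{l,1}\to\eta_0v_l\,U^2\big[D_lA^*y^\epsilon\big]\qquad\text{uniformly}.$$
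If $D_l\neq0$, the limit has the strict sign of $v_l$ everywhere. A channel with $Uc_l\le0$ everywhere contributes nothing and never moves again.

For small $\omega$, only the $k'$ counted channels therefore remain. For these, put $w_{l,\tau}=k'k^{-1/2}Uc_{l,\tau}$. Then $0<w_{l,1}\le C\eta_0$, and for $\tau\ge1$,
$$G(\mathbf c_\tau)=\frac1{k'}\sum_l(w_{l,\tau})_+,\qquad w_{l,\tau+1}=w_{l,\tau}-\eta U^2\big[\sigma'(w_{l,\tau})A^*r_\tau\big].\tag{5.1}$$

**Step 2: A one-channel reference.** Let $D$ be an indicator function with $\int Dx^\dagger\ge\beta_0/2$, and put $\bar c=\eta U[DA^*y^\epsilon]$. Since $U$ preserves the mean, $\|UDx^\dagger\|\ge\beta_0/2$. Lemma 3.5 at $c=0$, together with (4.1) and $\|y^\epsilon\|\le\rho+1$, gives
$$\|G(\bar c)-x^\dagger\|^2\le\|x^\dagger\|^2-\beta_0^2/96,\qquad\|\bar c-c^\dagger\|\le R-\tfrac12.\tag{5.2}$$
So $\bar c$ satisfies (2.3) with room to spare.

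Take $D=1$, set $\bar c_2=\bar c$, and continue with the one-channel iteration of step size $\eta$. By Section 4 there is $T\le C\epsilon^{-2}$ such that the residual of $\bar c_T$ has norm at most $L'\epsilon$, and $\bar c_2,\dots,\bar c_T$ are admissible.

**Step 3: Comparison.** By (3.4), the functions $\bar u_\tau=U\bar c_\tau$ lie in
$$\mathcal U=\{Uc:\ \|c\|\le R+\rho,\ \|Uc\|\ge\beta/(2\rho)\}.$$
This set is compact in $C(\mathbb T^d)$. Its elements are nonzero and real analytic, so their zero sets have measure zero. Consequently,
$$\phi(S):=\sup_{u\in\mathcal U}\big|\{|u|\le S\}\big|\to0\qquad\text{as }S\to0 .$$

Let $S_\tau=\max_l\|w_{l,\tau}-\bar u_\tau\|_\infty$. Since $w_{l,1}>0$, (5.1) gives $S_2\le C\eta_0$. The two outputs at time $\tau$ differ by at most $S_\tau$, and $\sigma'(w_{l,\tau})=\sigma'(\bar u_\tau)$ outside $\{|\bar u_\tau|\le S_\tau\}$. The reference residuals are bounded, and $U^2$ maps $L^1$ boundedly into $L^\infty$. Hence the Cauchy–Schwarz inequality yields
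$$S_{\tau+1}\le C\big(S_\tau+\phi(S_\tau)^{1/2}\big).$$
As $T\le C\epsilon^{-2}$, we can choose $\eta_0(\epsilon)$, independently of $k$, $x^\dagger$ and $y^\epsilon$, so that $S_\tau\le\min(1,L-L')\,\epsilon$ for $2\le\tau\le T$. Then $\tau_{\rm dp}\le T$.

Also $\tau_{\rm dp}\ge2$ if $\epsilon_1,\eta_0,\omega$ are small, because $\|y^\epsilon\|\ge\beta_0-\epsilon$. At $\tau=\tau_{\rm dp}$ the admissible weight $\bar c_\tau$ therefore satisfies
$$\|A(G(\bar c_\tau)-x^\dagger)\|\le(L+2)\epsilon.$$
Lemma 3.2 with $\nu=s/\ell$ and the bound $S_\tau\le\epsilon$ give the error estimate.

**Step 4: The widths $k=2,3$.** Now $v_1$ is the only positive output weight. The zero set of $UZ_1$ has measure zero, so by symmetry $\int D_1x^\dagger\ge\beta_0/2$ with probability at least $\frac12$. Take $\eta_0=1$.

By Step 1, from $\tau=1$ onwards $k^{-1/2}c_{1,\tau}$ follows the one-channel iteration with $\eta=1/k$ exactly. As $\omega\to0$, its starting point tends to $\eta U[D_1A^*y^\epsilon]$, uniformly in $\epsilon$. By (5.2), the starting point satisfies (2.3) for small $\omega$. We conclude as in Step 3, now with $S_\tau=0$ and $\tau_{\rm dp}\ge1$. $\square$

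### 5.2. The proof of Theorem 2.4

Let $\|\mathbf c-\mathbf c^\dagger\|\le R$. The constants below may depend on $\mathbf c^\dagger$ and $k$, but not on $R$. Write
$$u_l^\dagger=Uc_l^\dagger,\qquad h_l=U(c_l-c_l^\dagger),\qquad\Gamma_l=\{u_l^\dagger=0\},\qquad f=\sum_lv_l\,\sigma'(u_l^\dagger)\,h_l .$$

**Step 1: Interpolation on cells.** Prescribing a strict sign for each $u_l^\dagger$ defines an open set $\Omega$. These finitely many cells cover $\mathbb T^d$ up to a null set. By the independence of the gradients, each cell is locally an intersection of $C^1$ epigraphs in a common direction. It therefore has a Lipschitz boundary.

Rychkov's theorem [17], applied in charts, provides one extension operator that is bounded from $H^t(\Omega)$ to $H^t(\mathbb T^d)$ for all real $t$. Here $H^t(\Omega)$ is the space of restrictions. On $\Omega$, the function $f$ is a sum of some of the $v_lh_l$. Hence
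$$\|f\|_{H^a(\Omega)}\le R,\qquad\|f\|_{H^{-b}(\Omega)}\le\|f\|_{H^{-b}}\le M\|Af\| .$$
Apply the Sobolev interpolation inequality and Agmon's inequality to the extension from each cell. With $\theta=(a-d/2)/(a+b)$ this gives
$$\|f\|\le C\|Af\|^{\frac a{a+b}}R^{\frac b{a+b}},\qquad\|f\|_\infty\le C\|Af\|^\theta R^{1-\theta}.\tag{5.3}$$
The assumption $\nu>\nu_*$ is equivalent to $\theta>2/3$.

**Step 2: The linearization error.** If $\Gamma_l$ is empty, channel $l$ keeps its sign for small $R$. Otherwise, the points of $\Gamma_l$ that lie on no other $\Gamma_j$ are dense in $\Gamma_l$, and at such points $f$ jumps by $v_lh_l$. Thus
$$H_l:=\max_{\Gamma_l}|h_l|\le C\|f\|_\infty.$$

There is $\kappa>0$ with $|u_l^\dagger|\ge\kappa\operatorname{dist}(\cdot,\Gamma_l)$. Since $a>d/2+1$, we have $\|\nabla h_l\|_\infty\le\kappa/2$ for small $R$. Wherever $\sigma'(Uc_l)\ne\sigma'(u_l^\dagger)$, it follows that
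$$|u_l^\dagger|\le|h_l|\le H_l+\tfrac12|u_l^\dagger|,\qquad\text{and so}\qquad|u_l^\dagger|\le|h_l|\le2H_l .$$
These points form a set of measure at most $CH_l$. The $l$th summands of $e-f$ and of $\mathcal J(\mathbf c)(\mathbf c-\mathbf c^\dagger)-f$ vanish outside this set and are bounded by $|h_l|$ on it. By (5.3), $\theta>2/3$ and $\|Af\|\le R$, we conclude that
$$\|e-f\|+\|\mathcal J(\mathbf c)(\mathbf c-\mathbf c^\dagger)-f\|\le C\|f\|_\infty^{3/2}\le CR^{1/2}\|Af\|.\tag{5.4}$$

**Step 3: Conclusion.** For small $R$, (5.4) gives $\|Af\|\le2\|Ae\|$ and $\|e\|\le2\|f\|$. It also gives the hypothesis of Lemma 3.4 with $4\gamma=1-1/L-\eta/2$. So the iterates stay in the ball of radius $R$, and $\tau_{\rm dp}\le C\epsilon^{-2}$. At the stopping index $\|Af\|\le2(L+1)\epsilon$. The first bound in (5.3) completes the proof, since $a/(a+b)=\nu/(\nu+1)$. $\square$

## 6. The proof of Theorem 2.5

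Let $Q_N$ be the projection onto the frequencies $|\xi|>N$. By Lemma A.1, $\|Q_Nx^\dagger\|\asymp N^{-3/2}$. Define $N$ by
$$N^{-3/2}\,\widehat U(N)^{1/\nu}=\epsilon.$$
For both filters, $N^{-3/2}\asymp E_{\rm lin}(\epsilon)$.

**Part 1.** Let $E$ be the worst-case error of $\mathcal R$. Comparing opposite noise vectors gives $\|\mathcal R\|\le E/\epsilon$. Complexify the spaces and put $e_\xi(p)=e^{i\xi\cdot p}$. Averaging the squared error for exact data over all translates gives
$$E^2\ge\sum_\xi|\widehat{x^\dagger}(\xi)|^2\,\|(\mathcal RA-I)e_\xi\|^2 .$$
Suppose that $E\le N^{-3/2}/(2M')$, since otherwise there is nothing to prove. Then, for $|\xi|>N$,
$$\|\mathcal RAe_\xi\|\le\frac E\epsilon\,M'\,\widehat U(N)^{1/\nu}\le\frac12.$$
Hence $E\ge\frac12\|Q_Nx^\dagger\|\gtrsim N^{-3/2}$.

**Part 2.** For $N'=CN$ with $C\ge1$ large enough,
$$\|AQ_{N'}x^\dagger\|\le M'\,\widehat U(N)^{1/\nu}\|Q_{N'}x^\dagger\|\le\epsilon.$$
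So $y^\epsilon=A(I-Q_{N'})x^\dagger$ has noise level at most $\epsilon$. For every multiplier $F$ we have $Q_{N'}Fy^\epsilon=0$, and therefore
$$\|Fy^\epsilon-x^\dagger\|\ge\|Q_{N'}x^\dagger\|\gtrsim N^{-3/2}.$$

**Part 3.** For an integer $n\ge1$, let $c_\pm=\frac\rho2\big(1\pm\frac12\cos np_1\big)$. Then $Uc_\pm\ge\rho/4$, so $x_\pm=Uc_\pm$ belongs to $\mathcal K_{\rho,K}$. Moreover,
$$\|x_+-x_-\|\asymp\widehat U(n),\qquad\|A(x_+-x_-)\|\le M'\rho\,\widehat U(n)^{1+1/\nu}.$$
Take the smallest $n$ for which the last expression is at most $\epsilon$. Both images are then compatible with the data $Ax_+$, so every method has worst-case error $\gtrsim\widehat U(n)$.

By minimality, $\widehat U(n-1)\gtrsim\epsilon^{\nu/(\nu+1)}$. The ratio $\widehat U(n)/\widehat U(n-1)$ is bounded below for the Sobolev filter. For the Gaussian filter it is at least $e^{-2sn}$, and $n\lesssim\sqrt{\log(1/\epsilon)}$. $\square$

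## 7. Concluding remarks

Under the hypotheses of Theorem 2.1, the rate of an early stopped generator is governed by the smoothness of the pre-activation, while that of any linear method is limited by the creases of the image. For narrow Gaussian blurs this is the difference between a Hölder and a logarithmic rate. The advantage is lost when the network is operated in its linear regime.

The results have several limitations. The nonlocal theorems concern images produced by a single channel, and they cover creases but not jumps. We do not know whether they hold for the unweighted misfit without (2.2). For the ReLU with a Sobolev filter, unique continuation is unavailable and our result is only local. The thresholds $\delta_0$ and $\ell_0$ are not explicit, and for $k\ge4$ we give no quantitative bound on the first step size. Deep generators with trainable filters also remain open.

## Appendix A. Technical lemma

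**Lemma A.1.** *Let $u\in C^2(\mathbb T^d)$ change sign and have $0$ as a regular value, and let $x=\sigma(u)$. Then $\|Q_Nx\|^2\asymp N^{-3}$ for $N\ge1$.*

*Proof.* Let $\Delta_t^i$ be the centered second difference with step $t\in(0,1]$ in the $i$th coordinate. By Parseval's identity,
$$\|\Delta_t^ix\|^2=16\sum_\xi\sin^4(t\xi_i/2)\,|\hat x(\xi)|^2.\tag{A.1}$$
We have $|\Delta_t^ix|\lesssim t^2$ outside $\{|u|\le t\|\nabla u\|_\infty\}$. This set has measure $O(t)$, and on it $|\Delta^i_tx|\lesssim t$. Thus $\|\Delta_t^ix\|^2\lesssim t^3$. Averaging (A.1) over $t\in(0,1/N)$ and summing over $i$ gives $\|Q_Nx\|^2\lesssim N^{-3}$. A dyadic summation then yields
$$\sum_{|\xi|\le N}|\xi|^4|\hat x(\xi)|^2\lesssim N.$$

For the lower bound, choose a zero of $u$, an index $i$ and $\kappa>0$ such that $|\partial_iu|\ge2\kappa$ near that zero. For small $t$, the nearby points with $|u|\le\kappa t$ form a set of measure $\gtrsim t$. On this set $\Delta_t^i|u|\ge4\kappa t-2\kappa t=2\kappa t$. Since
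$$x=\tfrac{1+\alpha}2\,u+\tfrac{1-\alpha}2\,|u|\qquad\text{and}\qquad\Delta_t^iu=O(t^2),$$
we obtain $\|\Delta_t^ix\|^2\gtrsim t^3$. By (A.1), it follows that $t^3\lesssim t^4N+\|Q_Nx\|^2$. Taking $t$ to be a small multiple of $1/N$ proves the claim. $\square$

## References

[1] N. Buskulic, J. Fadili and Y. Quéau, *Convergence and recovery guarantees of unsupervised neural networks for inverse problems*, arXiv:2309.12128.

[2] N. Buskulic, J. Fadili and Y. Quéau, *Recovery guarantees of unsupervised neural networks for inverse problems trained with gradient descent*, arXiv:2403.05395.

[3] L. Chizat, E. Oyallon and F. Bach, *On lazy training in differentiable programming*, NeurIPS, 2019.

[4] C. Clason and V. H. Nhu, *Bouligand–Landweber iteration for a non-smooth ill-posed problem*, arXiv:1803.02290.

[5] M. V. de Hoop, L. Qiu and O. Scherzer, *Local analysis of inverse problems: Hölder stability and iterative reconstruction*, Inverse Problems 28 (2012), 045001.

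[6] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[7] S. Frei, Y. Cao and Q. Gu, *Agnostic learning of a single neuron with gradient descent*, NeurIPS, 2020.

[8] M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. 72 (1995), 21–37.

[9] R. Heckel and M. Soltanolkotabi, *Denoising and regularization via exploiting the structural bias of convolutional generators*, arXiv:1910.14634.

[10] R. Heckel and M. Soltanolkotabi, *Compressive sensing with un-trained neural networks: Gradient descent finds the smoothest approximation*, arXiv:2005.03991.

[11] M. Imaizumi and K. Fukumizu, *Deep neural networks learn non-smooth functions effectively*, AISTATS, 2019.

[12] T. Jahn and B. Jin, *Early stopping of untrained convolutional neural networks*, arXiv:2402.04610.

[13] D. Jerison and G. Lebeau, *Nodal sets of sums of eigenfunctions*, in Harmonic Analysis and Partial Differential Equations, Univ. Chicago Press, 1999, 223–239.

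[14] H. Maennel, O. Bousquet and S. Gelly, *Gradient descent quantizes ReLU network features*, arXiv:1803.08367.

[15] M. Najaf and G. Ongie, *Sampling theory for super-resolution with implicit neural representations*, arXiv:2506.09949.

[16] A. Neubauer, *Tikhonov-regularization of ill-posed linear operator equations on closed convex sets*, J. Approx. Theory 53 (1988), 304–320.

[17] V. S. Rychkov, *On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains*, J. London Math. Soc. 60 (1999), 237–257.

[18] D. Ulyanov, A. Vedaldi and V. Lempitsky, *Deep image prior*, CVPR, 2018, 9446–9454.

[19] G. Vardi, G. Yehudai and O. Shamir, *Learning a single neuron with bias using gradient descent*, arXiv:2106.01101.

[20] G. Yehudai and O. Shamir, *Learning a single neuron with gradient methods*, COLT, 2020.

[21] Q. Zhu, L. Wang and Y. Zhang, *Deep neural network yields regularization for ill-posed inverse problems*, arXiv:2606.00517.
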